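# A Worst-Case Analysis of Facility Capacity Inequalities for Unit-Demand Location-Routing with Fixed Facilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how weak the flow relaxations of Contardo, Cordeau and Gendron for the capacitated location-routing problem can be once the location variables are fixed. We assume metric costs, unit demands, and facility capacities no smaller than the vehicle capacity $Q$. Let $m$ be the number of open facilities and $s$ their total spare capacity. The worst-case ratio between the optimum and the linear programming bound is $\Theta(\min\{m,s+1,Q\})$ for all four formulations, with all their valid inequalities. We introduce a family of inequalities that lowers the ratio to $\Theta(\min\{m,\sqrt{s+1}\})$ when $s\le Q$. We then prove that this order is best possible for inequalities that combine the facility loads with nonnegative multiples of each facility's vehicle flow across one customer cut. For $s>Q$ our upper and lower bounds differ by a logarithmic factor.

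**Keywords.** Location-routing, valid inequalities, integrality gap.

## 1 Introduction

An instance of the *Capacitated Location-Routing Problem* (CLRP) has a set $I$ of facilities with capacities $b_i$, a set $J$ of customers with demands $d_j$, and travel costs $c$ on $V=I\cup J$. A solution opens some facilities and partitions the customers into routes. A route leaves an open facility, delivers at most $Q$ units and returns to that facility. The total delivered from facility $i$, called its *load*, is at most $b_i$. The sum of the opening and travel costs is to be minimized.

Belenguer et al. [3] enforce the facility capacities in a two-index formulation by rounded cut inequalities. Contardo et al. [5] strengthen these inequalities, add further families, and compare four flow formulations experimentally. Their algorithms branch first on the location variables, so the rest of the search depends on the quality of the bound for a fixed set of open facilities. We ask how poor this bound can be, and how much can be gained from better inequalities of the same kind. Goemans [7] studied questions of this type for the traveling salesman problem.

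Worst-case work on the CLRP has mostly concerned algorithms. Harks et al. [11] give a constant-factor approximation for uncapacitated facilities. Carrasco Heine et al. [4] allow facility capacities to be slightly exceeded. Zhao and Xiao [14] obtain a constant factor for capacitated-cable facility location with hard capacities, and apply their methods to location-routing. The connectivity problem behind the facility capacity inequalities is the generalized point-to-point connection problem. Goemans and Williamson [8] approximate it within a factor 2 when supply equals demand, and Hajiaghayi et al. [10] obtain a logarithmic factor otherwise. Our subject is the strength of the relaxations, and we claim no new approximation ratio. For capacitated facility location, Kolliopoulos and Moysoglou [13] show that several strengthened relaxations have unbounded gaps. Those gaps come from fractional opening decisions, which are absent here.

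We assume metric costs, unit demands, $b_i\ge Q$ and fixed location variables. With $m$ open facilities and spare capacity $s$, our contributions are the following.

i. We prove that the relaxations of [5] have worst-case ratio $\Theta(\min\{m,s+1,Q\})$. In particular, the ratio is bounded by a constant when capacity equals demand, and it is spare capacity that weakens them.

ii. We introduce the *surplus inequalities*. They reduce the ratio to $O(\sqrt{s+1})$ if $s\le Q$, and to $O(\sqrt Q\log|V|)$ for every $s$.

iii. We define a class of *cutset inequalities* that contains the surplus inequalities. Adding the whole class to everything in [5] still leaves a ratio of $\Omega(\min\{m,\sqrt{s+1},\sqrt Q\})$.

Section 2 defines the relaxations and Section 3 the inequalities. Section 4 gives the upper bounds and Section 5 the matching instances. Section 6 concludes. The proofs are collected in the Appendix.

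## 2 Mathematical Formulations

In this section we fix the notation and define two relaxations that enclose those of [5].

### 2.1 Notation

We use the variables of [5]. Variable $z_i$ opens facility $i$, and $u_{ij}$ assigns customer $j$ to it. Variable $x_e$ indicates that edge $e$ is used once, and $y_{ij}$ indicates a single-customer route. We let $\bar x=x+2y$. In the three-index formulations, $x^i$ and $\bar x^i$ are the parts of $x$ and $\bar x$ that belong to routes from facility $i$. The load of $i$ is $\ell_i=\sum_jd_ju_{ij}$.

For $W\subseteq V$, let $\delta(W)$ be the set of edges with exactly one end in $W$, and $E(W)$ the set of edges with both ends in $W$. For $S\subseteq J$, let $\bar S=J\setminus S$. A vector applied to a set denotes the sum over that set. We write $c(\bar x)=\sum_ec_e\bar x_e$, $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. Define

$$\xi(W)=\tfrac12\bar x(\delta(W)),\qquad \sigma(W)=b(W\cap I)-d(W\cap J),\qquad r(W)=\lceil-\sigma(W)/Q\rceil .$$

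We call $\sigma(W)$ the *surplus* of $W$, and we call $W$ *deficient* if $\sigma(W)<0$. The *spare capacity* is $s=\sigma(V)$.

An instance is *standard* if it satisfies the following conditions.

i. The costs are nonnegative, symmetric and satisfy the triangle inequality on $V$. Distinct nodes may be at distance zero.

ii. All demands equal 1.

iii. The capacities are integers with $b_i\ge Q\ge1$, and $s\ge0$.

iv. All $m=|I|$ facilities are open, that is, $z=1$.

Condition iv describes a branching node at which $z$ has been fixed and the closed facilities deleted. The opening costs are then a constant that can only reduce the ratio, and we omit them. We denote the optimal routing cost by $\mathrm{OPT}$.

### 2.2 A weak and a strong relaxation

The weak relaxation (R0) minimizes $c(\bar x)$ over $\bar x\ge0$ subject to

$$\xi(W)\ge r(W)\qquad W\subseteq V.\tag{1}$$

The strong relaxation (R1) imposes together the linear constraints of all four formulations of [5] and every inequality in Sections 2 and 3 of that paper. We read the condition in [5, (5)] as $d(S)>b_i$, as validity requires. With complete separation, the bound of each of the four algorithms of [5] at $z=1$ lies between the values of (R0) and (R1).

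## 3 Valid Inequalities

We first recall the two known families that round the facility capacities, and then present the new ones.

### 3.1 Known valid inequalities

#### 3.1.1 Strengthened facility capacity inequalities [3, 5]

For $S\subseteq J$ and $I'\subseteq I$, the three-index form of these inequalities (SFCI) is

$$\sum_{i\notin I'}\bar x^i(\delta(S))\ge2r(S\cup I').\tag{2}$$

It implies the two-index form, which in turn implies (1). The variants [5, (49)–(52)] remove some $y$ terms or introduce one variable $z_i$. They all follow from (2) at a point with $y=0$ and $z=1$.

#### 3.1.2 Location-routing comb inequalities [5]

A comb has a handle $H\subseteq J$ and disjoint teeth $T\subseteq V$, which may contain facilities. At $z=1$, substituting the degree equations into [5, (56)] gives

$$2\xi(H)+2\sum_T\xi(T)\ge\hat r+1,\qquad \hat r=\sum_T\big(r(T)+r(T\setminus H)+r(T\cap H)\big)\ \text{ odd}.\tag{3}$$

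### 3.2 New valid inequalities

#### 3.2.1 Surplus inequalities

The SFCI force vehicles into a set that lacks capacity. They do not express that a set with a small surplus can export only a small amount per vehicle. Define the *net export* of $W$ by

$$g(W)=\ell(W\cap I)-d(W\cap J).$$

The surplus inequalities (SI) are

$$g(W)\le\min\{Q,\sigma(W)\}\,\xi(W)\qquad W\subseteq V,\ \sigma(W)\ge0.\tag{4}$$

**Proposition 3.1.** *Inequalities (4) are valid for the CLRP, with arbitrary demands and capacities.*

Replacing a capacity by the amount that can actually be sent is a classical device, used for example in the effective capacity inequalities of Aardal et al. [1]. We are not aware of an earlier use of (4) for the CLRP.

In a two-index formulation the loads can be added as $m$ continuous variables. We write (R0+) for (R0) with such variables, the constraints $0\le\ell\le b$ and $\ell(I)=d(J)$, and inequalities (4).

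#### 3.2.2 Cutset inequalities

A *cutset inequality* is any inequality that holds for all feasible solutions of the instance and has the form

$$\sum_{i\in I}\big(\alpha_i\,\bar x^i(\delta(S))+\alpha'_i\,\bar x^i(\delta(\bar S))\big)+\sum_{i\in I}(\beta_i\ell_i+\gamma_iz_i)\ge\gamma_0,\tag{5}$$

where $S\subseteq J$ and $\alpha,\alpha'\ge0$. The coefficients are otherwise arbitrary and may depend on the costs. The class contains (2). It also contains (4), because

$$2\xi(S\cup I')=\sum_{i\notin I'}\bar x^i(\delta(S))+\sum_{i\in I'}\bar x^i(\delta(\bar S)).$$

We write (R1+) for (R1) with all cutset inequalities added. It is at least as strong as (R0+).

## 4 Rounding Algorithms

In this section the instance is standard. We turn a fractional point into a forest, and the forest into routes. Forests span $V$ and may join any two nodes. We identify a tree with its node set when convenient.

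### 4.1 From forests to routes

An *assignment* maps each customer to a facility, with at most $b_i$ customers mapped to $i$. Its cost is the sum of the distances from the customers to their facilities. It is *balanced* on a forest if, in every tree, the total load of the facilities equals the number of customers.

The first lemma combines tour partitioning [9] with a transportation problem between full vehicle loads, in the spirit of Hassin et al. [12].

**Lemma 4.1.** *If an assignment of cost $A$ is balanced on a forest $F$, then $\mathrm{OPT}\le4A/Q+56\,c(F)$.*

**Lemma 4.2.** *Let $\bar x$ be feasible for (R0). A cheapest assignment costs at most $Q\,c(\bar x)/2$, and it places every customer within distance $c(\bar x)/2$ of its facility.*

**Lemma 4.3.** *Let $\bar x$ be feasible for (R0) and let $s\le Q$. If $F$ has no deficient tree, then $\mathrm{OPT}\le2c(\bar x)+60\,c(F)$.*

### 4.2 A primal-dual forest algorithm

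We use the growth procedure of Agrawal et al. [2] and Goemans and Williamson [8]. It takes a rule that declares each node set *active* or *inactive*, and a stopping criterion. Deficient sets will always be active, and no component will be deficient when growth stops.

*Growth.* Start with the empty forest and with $\pi_W=0$ for all $W$. In iteration $k$, let $\mathcal P_k$ be the partition into components and $\mathcal A_k$ the set of its active parts. Increase $\pi_W$ by a common amount $\epsilon_k\ge0$ for all $W\in\mathcal A_k$, until some edge $e$ between two parts satisfies $\sum_{W:e\in\delta(W)}\pi_W=c_e$. Add this edge.

*Pruning.* Visit the iterations from last to first. At stage $k$, look for an inactive part $L\in\mathcal P_k$ such that exactly one edge of the current forest leaves $L$ and the rest of its tree is not deficient. Delete that edge, and repeat as long as possible.

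For (R0) we declare $W$ active when $\sigma(W)\ne0$, and we stop as soon as no component is deficient.

**Lemma 4.4.** *If $\bar x$ is feasible for (R0), the resulting forest has no deficient tree and costs at most $(s+1)\,c(\bar x)$.*

For (R0+) we let the fractional loads guide the growth. Let $\omega(W)=\sigma(W)-g(W)$ be the unused capacity in $W$. For $s\ge1$ we declare $W$ active when

$$\sigma(W)<0,\qquad\text{or}\qquad g(W)>\omega(W)/\sqrt s,\qquad\text{or}\qquad g(W)<-\sqrt s,\tag{6}$$

and we stop when no component is active. For $s=0$ we keep the previous rule.

**Lemma 4.5.** *If $(\bar x,\ell)$ is feasible for (R0+), the resulting forest has no deficient tree and costs at most $(1+\sqrt s)\,c(\bar x)$.*

### 4.3 Bounds on the ratio

**Proposition 4.6.** *For a standard instance and any $\bar x$ feasible for (R0),*
$$\mathrm{OPT}\le62\min\{m,s+1,Q\}\,c(\bar x).$$

**Proposition 4.7.** *For a standard instance with $s\le Q$ and any $(\bar x,\ell)$ feasible for (R0+),*
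$$\mathrm{OPT}\le(62+60\sqrt s)\,c(\bar x).$$

For larger spare capacity we use a different rounding, which moves capacity in packets of about $\sqrt Q$ units.

**Proposition 4.8.** *For a standard instance and any $(\bar x,\ell)$ feasible for (R0+),*
$$\mathrm{OPT}=O(\sqrt Q\log|V|)\,c(\bar x).$$

**Remark.** Proposition 4.7 does not require exact separation. Its proof uses one maximum-flow condition, and uses (1) and (4) only on the fewer than $2|V|$ components met during growth and on their complements. The algorithm therefore finds, in polynomial time, either a violated inequality or a solution with the stated guarantee.

## 5 Worst-Case Instances

In this section we construct two families of standard instances, together with a fractional point for each.

### 5.1 The instances

Fix an integer $t\ge6$. The nodes lie at the *sites* of a star, and $c$ is the distance in the star. Every site holds one facility and $N=9Q$ customers. We call that facility the *home* of those customers.

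| Site | Number | Distance to the hub | Facility capacity |
|---|---|---|---|
| hub | 1 | 0 | $N-9t$ |
| small | $2t$ | 1 | $N+9$ |
| large (instance B only) | 1 | $t$ | $N+9t^2$ |

Table 1: Sites of instances A and B

Instance A has $m=2t+1$ and $s=9t$. Instance B has $m=2t+2$ and $s=9t^2+9t$. In both, $Q$ is any integer with $Q\ge s$.

### 5.2 The fractional point

We draw a random set of routes as follows.

i. *Exchange routes.* Each small site independently makes an exchange with probability $6/t$. Its facility then sends one vehicle to three hub customers, and the hub facility sends one vehicle to three customers of that site.

ii. *Relief route.* In instance A, a uniformly chosen small facility sends one vehicle to $9t$ hub customers. In instance B, with probability $1/t$, the large facility sends one vehicle to $9t^2$ hub customers.

iii. *Home routes.* All other customers are served from their home, in routes of three customers.

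These steps determine the number and sizes of the routes, which we call the *pattern*. At each site, the customers are then placed in the route positions by a uniformly random bijection. An outcome may violate the facility capacities. Let $X^*$ be the expectation of its vector of variables, with $z=1$.

**Proposition 5.1.** *In instances A and B, $\mathrm{OPT}\ge2t$, while $X^*$ has cost 50 and is feasible for (R1).*

**Proposition 5.2.** *In instance B, $X^*$ satisfies every cutset inequality.*

### 5.3 Comparison of the relaxations

**Corollary 5.3.** *Consider the standard instances with at most $m$ facilities, spare capacity at most $s$ and vehicle capacity $Q$. The worst-case ratio of $\mathrm{OPT}$ to the value of the relaxation is*

i. *$\Theta(\min\{m,s+1,Q\})$ for every relaxation between (R0) and (R1);*

ii. *$\Theta(\min\{m,\sqrt{s+1}\})$ for every relaxation between (R0+) and (R1+), provided that $s\le Q$.*

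*If $s>Q$, the relaxations in ii have worst-case ratio $\Omega(\min\{m,\sqrt Q\})$, and their ratio on each instance is $O(\min\{m,\sqrt Q\log|V|\})$.*

## 6 Concluding Remarks

We have determined the order of the worst-case ratio of the flow relaxations of [5] on standard instances. The plain inequalities (1) already attain it. The third index, the commodity flows and the other families of [5] improve the worst case by at most a constant factor. When the spare capacity is at most one vehicle load, the surplus inequalities replace the dependence on $s$ by its square root, and no family of cutset inequalities achieves a smaller order.

We have not optimized the constants, and we have not tested the surplus inequalities computationally. We do not know whether the logarithm in Proposition 4.8 is necessary. It would also be of interest to find the ratio attained by inequalities that involve two or more cuts.

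## References

[1] K. Aardal, Y. Pochet, and L. A. Wolsey. Capacitated facility location: valid inequalities and facets. *Mathematics of Operations Research*, 20:562–582, 1995.

[2] A. Agrawal, P. Klein, and R. Ravi. When trees collide: an approximation algorithm for the generalized Steiner problem on networks. *SIAM Journal on Computing*, 24:440–456, 1995.

[3] J. M. Belenguer, E. Benavent, C. Prins, C. Prodhon, and R. Wolfler Calvo. A branch-and-cut method for the capacitated location-routing problem. *Computers & Operations Research*, 38:931–941, 2011.

[4] F. Carrasco Heine, A. Demleitner, and J. Matuschke. Bifactor approximation for location routing with vehicle and facility capacities. arXiv:2108.02480, 2021.

[5] C. Contardo, J.-F. Cordeau, and B. Gendron. A computational comparison of flow formulations for the capacitated location-routing problem. Technical Report CIRRELT-2011-47, 2011.

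[6] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69:485–497, 2004.

[7] M. X. Goemans. Worst-case comparison of valid inequalities for the TSP. *Mathematical Programming*, 69:335–349, 1995.

[8] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24:296–317, 1995.

[9] M. Haimovich and A. H. G. Rinnooy Kan. Bounds and heuristics for capacitated routing problems. *Mathematics of Operations Research*, 10:527–542, 1985.

[10] M. Hajiaghayi, R. Khandekar, G. Kortsarz, and Z. Nutov. On fixed cost $k$-flow problems. *Theory of Computing Systems*, 58:4–18, 2016.

[11] T. Harks, F. G. König, and J. Matuschke. Approximation algorithms for capacitated location routing. *Transportation Science*, 47:3–22, 2013.

[12] R. Hassin, R. Ravi, and F. S. Salman. Approximation algorithms for a capacitated network design problem. *Algorithmica*, 38:417–431, 2004.

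[13] S. G. Kolliopoulos and Y. Moysoglou. Sherali-Adams gaps, flow-cover inequalities and generalized configurations for capacity-constrained facility location. arXiv:1312.0722, 2013.

[14] J. Zhao and M. Xiao. A constant-factor approximation for capacitated-cable facility location with hard facility capacities. arXiv:2611.40341, 2026.

## A Proofs of lemmas and propositions

The functions $\sigma$, $g$ and $\omega$ are additive, so we also treat them as vectors on $V$. In (R0+) we have $g(V)=0$, $\omega\ge0$ and $\omega(V)=s$.

**Proof of Proposition 3.1** In a feasible solution, let $k$ be the number of routes that start in $W$ and visit a customer outside $W$. Then $\xi(W)\ge k$ and $g(W)\le Qk$. If $k=0$, this gives $g(W)\le0$. If $k\ge1$, we also have $g(W)\le\sigma(W)\le\sigma(W)k$. □

**Proof of Lemma 4.1** For each tree $R$, doubling and shortcutting gives a path through its nodes. Let $L_R$ be its length, so that $L=\sum_RL_R\le2c(F)$. Represent facility $i$ by $b_i$ unit *slots*, and list the customers and the slots of $R$ in path order.

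Suppose that $R$ has $kQ+q$ customers, with $0\le q<Q$. Set aside the first $q$ customers and the first $q$ slots. Cut the other customers into $k$ *groups* of $Q$ consecutive customers. Cut the other slots into *bundles* of $Q$ consecutive slots, leaving fewer than $Q$ over. By balance there are at least $k$ bundles.

Since $b_i\ge Q$, any $Q$ consecutive slots belong to at most two facilities. The customers set aside can thus be served from the slots set aside by at most two routes, each of cost at most $2L_R$. Over all trees this costs at most $4L$.

For a vector $a$ on $V$ with sum zero, let $\|a\|$ be the least cost of transporting $a^+$ to $a^-$. This function is subadditive. Let $\mu$ count the customers and $\lambda$ the slots used by the assignment, so that $\|\mu-\lambda\|\le A$. Let $\mu'$ count the grouped customers.

In tree $R$, the assignment uses some number $h<2Q$ of unbundled slots. Remove them from $\lambda$, and then add $h-q$ or remove $q-h$ bundled slots, so that exactly $kQ$ are used. Call the result $\lambda'$. Within $R$, the vector $(\mu-\lambda)-(\mu'-\lambda')$ has sum zero, and its positive part has mass at most $q+(h-q)^+<2Q$. Hence
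$$\|\mu'-\lambda'\|\le A+2QL.$$

Move every grouped customer to the first customer of its group, and every slot of $\lambda'$ to the first facility of its bundle. The groups span edge-disjoint parts of the paths, and so do the bundles. Each of the two moves therefore costs at most $QL$. Dividing by $Q$, we obtain a fractional matching of all groups into bundles of cost at most $A/Q+4L$. There is an integral matching that costs no more.

Serve each group from its bundle by at most two routes, using each slot once. Each route costs at most twice the sum of the matching distance, the span of the group and the span of the bundle. The total cost is at most $4(A/Q+6L)+4L\le4A/Q+56\,c(F)$. □

**Proof of Lemma 4.2** Give edge $e$ the capacity $Q\bar x_e/2$. By (1), each cut $\delta(W)$ has capacity at least $-\sigma(W)$. By the max-flow min-cut theorem, some flow delivers one unit to each customer and draws at most $b_i$ units from facility $i$. It costs at most $Qc(\bar x)/2$. Path decomposition, the triangle inequality and the integrality of the transportation problem give the first claim.

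For a cheapest assignment, duality provides prices $p_i\ge0$ such that a facility with $p_i>0$ is full, and each customer $j$ is assigned to a facility minimizing $p_i+c_{ij}$. The function $\phi(v)=\min_i(p_i+c_{iv})$ satisfies $|\phi(v)-\phi(w)|\le c_{vw}$ and $\phi(i)\le p_i$.

Let $j$ be assigned to $i$, let $p_i\le\theta<p_i+c_{ij}$, and put $W_\theta=\{v:\phi(v)>\theta\}$. Every facility in $W_\theta$ has price greater than $\theta\ge0$. It is therefore full, and all its customers lie in $W_\theta$. Moreover $j\in W_\theta$ and $i\notin W_\theta$. Thus $W_\theta$ is deficient, and
$$c(\bar x)\ge\int_{p_i}^{p_i+c_{ij}}\bar x(\delta(W_\theta))\,d\theta\ge2c_{ij}.\qquad\square$$

**Proof of Lemma 4.3** Start from a cheapest assignment. Define the excess of a tree as the load of its facilities minus its number of customers. The excess of $R$ is at most $\sigma(R)$, and $\sigma(R)\ge0$. The positive excesses therefore sum to at most $s$.

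Suppose that some excess is nonzero. Viewing the assignment as a flow between trees, we find distinct trees $R_0,\dots,R_k$ such that $R_0$ has positive excess, $R_k$ has negative excess, and a facility $i_{h-1}\in R_{h-1}$ serves a customer $j_h\in R_h$ for $h=1,\dots,k$. As $R_k$ is not deficient, it contains a facility $i_k$ that is not full.

Reassign $j_h$ to $i_h$ for $h=1,\dots,k$. The load of $i_0$ falls by one, that of $i_k$ rises by one, and no other load changes. The cost rises by at most $c(F)$, because the new pairs lie in distinct trees. After at most $s$ such steps the assignment is balanced. By Lemma 4.2 it costs at most $Qc(\bar x)/2+s\,c(F)$. Lemma 4.1 and $s\le Q$ give the result. □

**Proof of Lemma 4.4** We begin with facts that hold for both activity rules. Pruning never creates a deficient tree. An edge deleted at stage $k$ joins two parts of $\mathcal P_k$, and hence two parts of every earlier partition. So the parts of $\mathcal P_k$ are still connected at the end of stage $k$. Let $F_k$ be the forest at that moment, and let $F\subseteq F_k$ be the final forest.

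Every edge satisfies $\sum_{W:e\in\delta(W)}\pi_W\le c_e$, with equality on $F$. Therefore
$$c(F)\le\sum_k\epsilon_k\sum_{W\in\mathcal A_k}|F_k\cap\delta(W)|,\qquad c(\bar x)\ge2\sum_k\epsilon_k\sum_{W\in\mathcal A_k}\xi(W).$$
To prove $c(F)\le\kappa\,c(\bar x)$ it is thus enough to show, for each $k$, that
$$\sum_{W\in\mathcal A_k}|F_k\cap\delta(W)|\le2\kappa\sum_{W\in\mathcal A_k}\xi(W).\tag{7}$$

Contract the parts of $\mathcal P_k$ in a tree of $F_k$. Suppose that the tree has $a$ active parts, and $p$ inactive parts of degree one. Its other inactive parts have degree at least two, unless the tree is a single part. The degrees of its active parts therefore sum to at most $2a+p$.

Under the first rule, inactive parts have surplus zero and can always be pruned. So $p=0$, and the left side of (7) is at most $2|\mathcal A_k|$.

Let $\mathcal A_k$ have $n_-$ deficient parts and $n_+$ parts of positive surplus. We have $n_-\ge1$, since growth has not stopped. Each deficient part has $\xi\ge1$. The union of any $s+1$ parts of positive surplus has a deficient complement, so their values of $\xi$ sum to at least 1. Hence
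$$\sum_{W\in\mathcal A_k}\xi(W)\ge n_-+\Big\lfloor\frac{n_+}{s+1}\Big\rfloor\ge n_-+\frac{n_+-s}{s+1}\ge\frac{|\mathcal A_k|}{s+1}.$$
This proves (7) with $\kappa=s+1$. □

**Proof of Lemma 4.5** The case $s=0$ is Lemma 4.4. Let $\tau=\sqrt s\ge1$. The set $V$ is inactive, so growth terminates.

We first show that every active set $W$ has $\xi(W)\ge1/(1+\tau)$. If $W$ is deficient, then $\xi(W)\ge1$. If $g(W)>\omega(W)/\tau$, then $g(W)>0$, and (4) gives
$$\xi(W)\ge\frac{g(W)}{g(W)+\omega(W)}>\frac1{1+\tau}.$$
If $g(W)<-\tau$, then $g(V\setminus W)>s/\tau\ge\omega(V\setminus W)/\tau$, and the same argument applies to the complement.

Throughout pruning, every tree has the form $C\setminus(L_1\cup\dots\cup L_q)$, where $C$ is inactive and the $L_h$ are disjoint inactive subsets of $C$. This holds with $q=0$ when growth stops. Each deletion splits an inactive set off a tree, and so preserves the property.

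Now fix $k$ and a tree $R$ of $F_k$, with $a$ and $p$ as in the previous proof. If $p=0$, then $R$ contributes at most $2a$ to the left side of (7). It contributes at least $2a$ to the right side when $\kappa=1+\tau$.

Suppose that $p\ge1$. No inactive part $L$ of degree one can be pruned, so $R\setminus L$ is deficient. It follows that $R$ contains a deficient part and, by integrality, that $\sigma(L)\ge\sigma(R)+1$. Let $U$ be obtained from $R$ by removing all $p$ such parts. Since $\sigma(R)\ge0$,
$$\sigma(U)\le\sigma(R)-p\,(\sigma(R)+1)\le-p.$$
The set $U$ is also an inactive set $C$ minus disjoint inactive subsets $L$. By (6),
$$\sigma(U)\ge g(U)=g(C)-\sum_Lg(L)\ge-\tau-\frac1\tau\sum_L\omega(L)\ge-2\tau.$$
Thus $p\le2\tau$, and $R$ contributes at most $2(a+\tau)$ to the left side of (7). One of its active parts is deficient, so their values of $\xi$ sum to at least
$$1+\frac{a-1}{1+\tau}=\frac{a+\tau}{1+\tau}.$$
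Summing over the trees proves (7) with $\kappa=1+\tau$. □

**Proof of Proposition 4.6** Serving a cheapest assignment by single-customer routes costs at most $Q\,c(\bar x)$, by Lemma 4.2. This proves the bound in $Q$, and also the bound in $s$ when $s>Q$. For $s\le Q$, Lemmas 4.3 and 4.4 give $\mathrm{OPT}\le62(s+1)\,c(\bar x)$.

For the bound in $m$, contract $I$ to one node. By (1), $\bar x$ gives weight at least 2 to every cut of the contracted graph. A minimum spanning tree of that graph therefore costs at most $c(\bar x)$ [8]. Undoing the contraction gives a forest with $m$ trees.

Add at most $m-1$ edges of a cheapest assignment, so that every customer lies in the same tree as its facility. The assignment is balanced on the new forest, which costs at most $(m+1)c(\bar x)/2$ by Lemma 4.2. Lemma 4.1 gives $\mathrm{OPT}\le(2+28(m+1))\,c(\bar x)\le58m\,c(\bar x)$. □

**Proof of Proposition 4.7** Apply Lemma 4.3 to the forest of Lemma 4.5. □

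**Proof of Proposition 4.8** Fakcharoenphol et al. [6] prove that every finite metric has a random hierarchical partition with two properties. The clusters of level $h$ have diameter at most $2^h$. For every pair of points, the expected sum of $2^h$ over the levels that separate the pair is $O(\log|V|)$ times its distance.

Apply this after merging nodes at distance zero, and average with the weights $\bar x$. We obtain a laminar family $\mathcal L$, containing $V$ and all singletons, such that
$$\sum_{W\in\mathcal L\setminus\{V\}}D_W\,\xi(W)=O(\log|V|)\,c(\bar x),\tag{8}$$
where $D_W$ is the diameter of the parent of $W$.

Let $a$ be an integer vector on $V$ with $a(V)\ge0$. Process $\mathcal L$ from the bottom up, and in each set match as many of the remaining negative and positive units as possible. Exactly $a(W)^-$ negative units remain after $W$ is processed. All negative units are thus matched, at cost at most $\sum_WD_W\,a(W)^-$.

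Let $\Delta=\lceil\sqrt Q\rceil\le Q$. The incidence matrix of $\mathcal L$ is totally unimodular. Hence there is a random integer vector $p$ with mean $g/\Delta$ such that $p(W)$ is $g(W)/\Delta$ rounded up or down, for all $W\in\mathcal L$. In particular $p(V)=0$. Put $\sigma'=\sigma-\Delta p$. Apply the matching procedure to $p$ and to $\sigma'$, and let $M$ be the total cost of the matched pairs.

Send $\Delta$ units along each pair of the first matching and one unit along each pair of the second, from the positive end to the negative end. This flow costs at most $QM$. Its net outflow at each node $v$ is at most $\Delta p_v+\sigma'_v=\sigma_v$. Path decomposition gives an assignment of cost at most $QM$ that keeps every customer within its component of the graph of matched pairs. Lemma 4.1, applied to a spanning forest of that graph, yields $\mathrm{OPT}\le60M$.

It remains to bound $\mathbb E\,M$. Let $W\in\mathcal L$. Inequality (4), for $W$ or for its complement, gives $|g(W)|\le Q\xi(W)$. So $\mathbb E\,p(W)^-\le(Q/\Delta)\,\xi(W)$.

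We claim that $\mathbb E\,\sigma'(W)^-\le2\Delta\,\xi(W)$. We always have $\sigma'(W)>\omega(W)-\Delta\ge-\Delta$, which proves the claim if $\xi(W)\ge1/2$.

Let $\xi(W)<1/2$. Then $\sigma(W)\ge0$ by (1), and $g(W)\le\omega(W)$ by (4). If $\sigma'(W)$ can be negative, we must have $0<g(W)\le\omega(W)<\Delta$. In that case $p(W)\in\{0,1\}$, and a negative value requires both $p(W)=1$ and $\sigma(W)<\Delta$. Its probability is then $g(W)/\Delta\le\sigma(W)\xi(W)/\Delta\le\xi(W)$, which proves the claim.

Therefore $\mathbb E\,M\le(Q/\Delta+2\Delta)\sum_WD_W\xi(W)$, and (8) completes the proof. □

**Proof of Proposition 5.1** The cost of a solution is the sum, over the sites other than the hub, of the distance to the hub times the number of edges leaving the site. If a route crosses the boundary of the large site, the cost is at least $2t$.

Otherwise, the small facilities together have load at least $2tN+9t$. At least $t$ of them then have load above $N$, and a route crosses the boundary of each of these sites. Again the cost is at least $2t$.

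In $X^*$, the exchange routes have expected cost $2t\cdot(6/t)\cdot4=48$ and the relief route has expected cost 2. Home routes cost nothing. It remains to verify the constraints of (R1).

*Constraints that hold by averaging.* Exchanges do not change any load. The mean load $\ell^*$ is $N-9t$ at the hub. In instance A it is $N+9/2$ at each small facility. In instance B it is $N$ at each small facility and $N+9t$ at the large one. Thus $\ell^*\le b$.

Every outcome is a feasible CLRP solution when $b$ is replaced by its own load vector. So $X^*$ satisfies every valid constraint that does not involve $b$. It also satisfies [5, (12), (20), (28), (57), (58)], which are affine in $b$ and become weaker as $b$ increases. The lifted cover inequalities hold at $z=1$. This leaves the facility degree constraints, which are optimality cuts, the facility capacity inequalities and the location-routing combs.

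*Facility degree constraints.* As $y=0$, [5, (39)] holds. Let $|S|\le Q$. Every route has at least three customers, so $x^i_{ij}\le\frac23u_{ij}$. A customer next to $j\in S$ on a route is uniform among the other customers of its site, and lies in $S$ with probability at most $1/9$. Hence $x^i(E(S))\le\frac19\sum_{j\in S}u_{ij}$. The left side of [5, (48)] is therefore at most $\sum_{j\in S}u_{ij}$, and that of [5, (40)] is at most $|S|$. Both constraints hold.

*Facility capacity inequalities.* We use two facts.

(F1) Given any pattern, a set $P$ of customers is met by at least $|P|/4$ home routes in expectation. Indeed, at most $2Q$ of the $9Q$ customers of a site are on other routes, and a home route has three customers.

(F2) If $S$ contains at least half of the hub customers, then any $t$ small facilities send, in expectation, at least $t\cdot(6/t)\cdot\frac12=3$ exchange routes that meet $S$.

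Let $W=S\cup I'$ be deficient, with $D=-\sigma(W)$. Let $\rho$ be the expected number of routes from $I\setminus I'$ that meet $S$. The left side of (2) is at least $2\rho$, and $\xi(W)\ge\rho$. If $I'=\emptyset$, every outcome has at least $r(W)$ such routes. For $I'\ne\emptyset$ we prove the stronger bound
$$\rho\ge D/Q+2\ge r(W)+1.\tag{9}$$

Let $P$ be the set of customers in $S$ whose home is outside $I'$. Let $P'$ be the set of customers outside $S$ whose home is in $I'$. With $e=\sum_{i\in I'}(b_i-N)\ge-9t$, we have
$$|P|=D+|P'|+e.$$
If $|P'|+e\ge9$, then (F1) gives $\rho\ge(D+9)/4$, and (9) follows.

Otherwise $e<9$, so $I'$ contains the hub facility and at most $t$ small facilities. Also $|P'|<9t+9\le N/2$, so (F2) applies. Since $|P|\ge D-Q$, we get $\rho\ge3+(D-Q)^+/4$, and (9) follows again. Thus (2) holds, and so do the inequalities [5, (5), (36), (37), (49)–(52)].

*Combs.* The teeth are disjoint, so every $\bar x\ge0$ satisfies
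$$2\xi(H)+2\sum_T\xi(T)\ge\sum_T\big(\xi(T)+\xi(T\setminus H)+\xi(T\cap H)\big).\tag{10}$$
At $X^*$ every set on the right has $\xi\ge r$. If one of these sets is deficient and contains a facility, then (9) supplies the additional unit in (3).

If there is no such set, the right side of (10) is at least $\hat r$ in every outcome. The left side is an even integer in every outcome and $\hat r$ is odd. So (3) holds in every outcome, and hence at $X^*$. □

**Proof of Proposition 5.2** Fix an inequality (5), and call its first sum the *flow term*. We construct a mixture of feasible solutions with $z=1$ and mean load $\ell^*$, whose mean flow term is at most that of $X^*$. The mixture satisfies (5), and so $X^*$ does too.

By exchanging $S$ and $\bar S$, assume that $S$ contains at least half of the hub customers. Let $I_1$ be the set of facilities that have at least half of their home customers in $S$, and let $I_2=I\setminus I_1$. The *near side* of a facility is $S$ if it is in $I_1$, and $\bar S$ otherwise. The other set is its *far side*. Let $n_i\le N/2$ be the number of home customers of $i$ on its far side.

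Call an integer vector $\ell$ *admissible* if
$$\ell\le b,\qquad\ell(I)=|J|,\qquad8Q\le\ell_i\le10Q\ \ (i\in I),\qquad\big|\ell(I_1)-N|I_1|\big|\le Q.$$
For such a vector put $D=|S|-\ell(I_1)$. Let $K=I_2$ if $D\ge0$, and $K=I_1$ otherwise. With these loads, the facilities of $K$ must serve at least $|D|$ customers on their far side. Since $|S|=N|I_1|+n(I_2)-n(I_1)$, we have $|D|\le n(K)+Q$.

Let $\mathcal E$ be an event determined by the pattern. Given $\mathcal E$, let $\rho_i$ be the expected number of routes of facility $i$ that meet its far side.

*Claim. If $\ell$ is admissible and*
$$\sum_{i\in K}\rho_i\ge\lceil|D|/Q\rceil,\tag{11}$$
*then some feasible solution with loads $\ell$ has flow term at most the expected flow term given $\mathcal E$.*

We first show that (11) remains true when each $\rho_i$ is replaced by $\min\{\rho_i,8\}$. By (F1), and since $n_i/Q\le4.5$, we have $\min\{\rho_i,8\}\ge n_i/Q$ for all $i$. If $\rho_i>8$ for some $i\in K$, that term exceeds $n_i/Q$ by at least $3.5$. The truncated sum is then at least $n(K)/Q+3.5\ge\lceil|D|/Q\rceil$.

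The polytope $\{k\in[0,8]^K:k(K)\ge\lceil|D|/Q\rceil\}$ is integral. Weight each facility by its far-side coefficient in (5), which is nonnegative. The polytope then has an integer point $k$ whose weight is at most that of $(\rho_i)_{i\in K}$.

Let each $i\in K$ use at most $k_i$ routes lying entirely on its far side, so that these routes serve exactly $|D|$ customers in total. This takes at most $8Q\le\ell_i$ of its load. Every facility serves the rest of its load by at most 10 routes lying entirely on its near side. By the definition of $D$, this covers $S$ and $\bar S$ exactly.

Each of these routes contributes 2 to the cut of its own side and nothing to the other. In the random outcome, a route contributes at least 2 to the cut of each side that it meets. By (F1), the expected number of routes of a facility that meet its near side is at least $N/8\ge10$. This proves the claim.

We now distinguish three cases. All load vectors used are admissible.

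*Case 1: the large facility is in $I_1$.* Take $\ell=\ell^*$ and let $\mathcal E$ be the certain event. Every outcome gives $I_1$ the total load $N|I_1|=\ell^*(I_1)$. It therefore has at least $\lceil|D|/Q\rceil$ routes from $K$ to the far side, and (11) holds.

*Case 2: the large facility is in $I_2$, and $I_1$ contains at least $t$ small facilities.* Select $t$ of them. Use the following loads, and give load $N$ to the other small facilities.

| Event $\mathcal E$ | Probability | Hub | Each selected facility | Large facility |
|---|---|---|---|---|
| no relief route | $1-1/t$ | $N-9t$ | $N+9$ | $N$ |
| relief route | $1/t$ | $N-9t$ | $N-9(t-1)$ | $N+9t^2$ |

The mean of these two vectors is $\ell^*$. Their totals on $I_1$ are $N|I_1|$ and $N|I_1|-9t^2$, which are also the totals of every outcome in the corresponding event. As in Case 1, (11) holds for both events. Mix the two solutions given by the claim with the stated probabilities.

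*Case 3: the large facility and more than $t$ small facilities are in $I_2$.* Take $\ell=\ell^*$ and the certain event. Then $D=n(I_2)-n(I_1)+9t$. If $D\ge0$, (F1) and (F2) give
$$\sum_{i\in I_2}\rho_i\ge n(I_2)/4+3\ge\lceil D/Q\rceil.$$
If $D<0$, then $n(I_1)\ge|D|+9t$, and (F1) gives
$$\sum_{i\in I_1}\rho_i\ge(|D|+9t)/4\ge\lceil|D|/Q\rceil.$$
So (11) holds in this case as well. □

**Proof of Corollary 5.3** The upper bounds are Propositions 4.6–4.8. For the lower bound in i, use instance A with the largest integer $t$ such that $2t+1\le m$ and $9t\le\min\{s,Q\}$. For the other lower bounds, use instance B with the largest integer $t$ such that $2t+2\le m$ and $9t^2+9t\le\min\{s,Q\}$.

If $t\ge6$, Propositions 5.1 and 5.2 give a ratio of at least $t/25$. If no such $t\ge6$ exists, the claimed lower bound is a constant, and the ratio is at least 1. □
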